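# The Price of Layering: The Approximation Threshold for Dense Multi-Step Money Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a launderer gain by sending money through one more layer of accounts? FlowScope (Li et al. 2020) proposed to detect laundering as a dense flow in a multipartite transfer graph, but its analysis covers only one middle layer. We treat any number $\ell$ of middle layers. The density of a set of accounts is the money it can carry from sources to destinations, per account. Its camouflage ratio $\kappa$ compares the total turnover of its middle accounts with their turnover in this flow.

We give a randomized algorithm, near-linear in the number of transfers, whose output is within a factor $O(\ell^7\log 2\kappa)\cdot\kappa^{(\ell-1)/2}$ of the density of every set with camouflage ratio at most $\kappa$. For fixed $\ell\ge2$ and $\kappa$, we prove that the factor $\kappa^{(\ell-1)/2}/(e^{C\sqrt\ell}\log 2\kappa)$ is NP-hard to achieve whenever it exceeds 1, where $C$ is an absolute constant. This determines the worst-case exponent for $\kappa$ bounded away from 1, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Up to lower-order terms, each layer after the first is worth a factor $\sqrt\kappa$.

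## Introduction

Suppose that a small group of accounts moves a large sum through a bank in several steps, while also making unrelated transfers as cover. How dense a flow can an efficient detector be sure to find?

Li et al. (2020) observed that laundering should be sought as a complete flow from sources to destinations. They asked for a scalable detector that withstands camouflage and long transfer chains, and for a bound on the money that can escape it. Their guarantee for FlowScope is stated for one middle layer. It contains a factor that depends on the run of the algorithm, and an additive camouflage term that can make it vacuous. Longer chains are tested only experimentally.

We show that chain length and camouflage compound, and we determine the rate. For $\ell\ge2$ and $\kappa$ bounded away from 1, the best factor achievable in randomized polynomial time is

$$\kappa^{(\ell-1)(1/2+o(1))}\qquad\text{as }\kappa^{\ell-1}\to\infty,$$

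unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With one middle layer, a factor $O(\log 2\kappa)$ suffices. The contributions are as follows.

- **A guarantee at every depth.** The algorithm LayerSieve attains this exponent in near-linear time, without knowing $\kappa$. Its factor is independent of the size of the graph (Theorem 2).
- **A matching lower bound.** Improving the exponent is NP-hard, even if every middle account pays out exactly what it receives (Theorem 3).
- **A sampling theorem for layered flows.** Suppose that accounts may be selected fractionally, and that each transfer is discounted by the product of its endpoints' fractions. A union of random paths then achieves the same density up to $O(\ell^3)$ (Theorem 1).
- **Guarantees under unlimited camouflage.** We obtain a factor $O(\log n)$ for one middle layer and $O(\ell^{7/3}n^{1/3})$ in general, where $n$ is the number of accounts (Corollary 2).

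These are worst-case statements about density. As with FlowScope's guarantee, they do not assert that the returned accounts coincide with a particular criminal group.

## Related Work

Fraudar (Hooi et al. 2016) gives camouflage-resistant bounds for single-step fraud, building on the densest subgraph algorithm of Charikar (2000). FlowScope extends this approach to chains of transfers, and CubeFlow (Sun et al. 2021) adds attributes such as time.

Jiang et al. (2026) study maximum flow divided by the number of selected sources and sinks, subject to a lower bound on that number. They prove NP-hardness and give a 3-approximation. Middle accounts are free in their model. Here, as in FlowScope, they are counted.

In network design, directed fixed-cost flow is Label-Cover-hard (Even, Kortsarz, and Slany 2005; Chakrabarty et al. 2011). Our reduction shares the idea of making a flow choose labels. Those reductions do not address density or camouflage. Andoni, Gupta, and Krauthgamer (2014) sample vertices to build flow sparsifiers, but they may rescale capacities, which a detector cannot do.

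Several of our tools are standard. The constraint $f_{uv}\le w_{uv}\min(x_u,x_v)$ comes from Charikar's linear program, and Bahmani, Goel, and Munagala (2014) applied multiplicative weights to densest subgraph. Sampling paths from a flow is due to Raghavan and Thompson (1987). Keeping a fraction $p$ of the vertices to retain a fraction $p^2$ of the edges is familiar from dense subgraph problems (see Chlamtáč, Dinitz, and Krauthgamer 2012). The last step of our reduction is a long-code noise test in the style of Khot et al. (2007). Like Bhangale and Khot (2022), we use the 2-to-2 Games Theorem to obtain NP-hardness from such a test.

## Problem Formulation

We use the multipartite graph of Li et al., with $k=\ell+2$ layers $V_0,\dots,V_{\ell+1}$, where $\ell\ge1$. The sources form $V_0$, the destinations form $V_{\ell+1}$, and the other vertices are *middle accounts*. Every edge goes from some $V_i$ to $V_{i+1}$, and $E_i$ is the set of these edges. Edge $uv$ has an integer weight $w_{uv}\in[1,W]$, the total amount paid by $u$ to $v$. There are $n$ vertices, none isolated, and $m$ edges.

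A *flow* is a nonnegative function $f$ on the edges that is conserved at middle accounts. We write $|f|$ for its value and $f(v)$ for the amount passing through $v$. If $|f|>0$, a *random path of $f$* equals $(v_0,\dots,v_{\ell+1})$ with probability

$$\frac{f_{v_0v_1}}{|f|}\prod_{i=1}^{\ell}\frac{f_{v_iv_{i+1}}}{f(v_i)}.$$

This is a Markov chain in both directions, and it uses edge $e$ with probability $f_e/|f|$.

| Symbol | Meaning |
|---|---|
| $F(S)$ | Largest value of a flow $f\le w$ using only vertices of $S$ |
| $F_p$ | Largest value of a flow with $f_{uv}\le w_{uv}p_up_v$, for $p\in[0,1]^V$ |
| $q_v$ | Turnover of a middle account: the larger of its in-weight and out-weight in the whole graph. For other vertices, $q_v=0$ |

Logarithms written $\log$ are binary, and $z_+=\max(z,0)$. Running times count arithmetic operations and random draws. All numbers in LayerSieve are rationals of polynomial length, and its Poisson draws can be approximated to negligible error, so it is also polynomial in the bit model.

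### Proposed metric

**Definition 1.** The *density* of a nonempty set $S$ and, when $F(S)>0$, its *camouflage ratio* are

$$\rho(S)=\frac{F(S)}{|S|},\qquad \kappa(S)=\frac{\sum_{v\in S}q_v}{\ell\,F(S)}.$$

Each unit of flow passes through $\ell$ middle accounts, so $\kappa(S)\ge1$. The ratio is an aggregate. It allows some accounts to have much more camouflage than others, and it places no restriction on sources and destinations.

**Problem 1.** Find a set $\hat S$ such that $\rho(\hat S)\ge\rho(S)/\alpha$ for every $S$ with $\kappa(S)\le\kappa$, with $\alpha=\alpha(\kappa,\ell)$ as small as possible.

**Relation to FlowScope.** Its score is

$$\frac1{|S|}\sum_{v\in S\text{ middle}}\Big(\min(d_v^+,d_v^-)-\lambda|d_v^+-d_v^-|\Big),$$

where $d^\pm$ are weighted degrees inside $S$. Allow the detector to disregard camouflage by replacing $w$ with any $0\le w'\le w$. For $\lambda\ge\ell-1$, the best resulting score is exactly $\ell\rho(S)$.

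Indeed, taking $w'$ to be a maximum flow attains this value. Conversely, decompose $w'$ inside $S$ into weighted paths, with weight $\min(d_v^+,d_v^-)$ passing through each middle account $v$. A complete path contributes $\ell$ per unit to the sum. Any other path contributes at most $\ell-1-\lambda\le0$.

**Example 1.** Let $\ell=2$. A source pays $s^2$ to a hub, which pays $s$ to each of $bs$ accounts. These are joined to $bs$ destinations by an $s$-regular graph of unit transfers. Suppose that graph contains a complete $s\times s$ block. With the hub and the source, the block carries $s^2$ on $2s+2$ accounts and has camouflage ratio $(b+1)/2$.

The whole graph carries the same amount on about $b$ times as many accounts. Keeping each account of the last two layers with probability $1/\sqrt b$ still leaves $s^2$ unit transfers in expectation. This suggests the square root. Independent sampling destroys long paths, however, so a different rounding is needed in general.

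### Proposed algorithm: LayerSieve

The algorithm first assigns fractional weights $x_v$ to accounts by repeatedly strengthening those on a bottleneck. It then isolates one scale of these weights and samples paths. It tries guesses $\rho_0$ and $\kappa_0$ for the density and the camouflage ratio. Set

$$\epsilon=\frac1{5\ell},\quad B=\frac{\ell+2}{\epsilon},\quad \eta=\frac\epsilon B,\quad \tau=\Big\lceil\frac{3\ln n}{\eta\epsilon}\Big\rceil,\quad c_v=\epsilon\rho_0+\frac{q_v}{\kappa_0\ell}.$$

Let $K$ be the least power of 4 that is at least $322(\ell+1)\kappa_0^{\ell-1}$, and let $K'=22(\ell+1)^2\kappa_0K$. For $t>0$ define

$$p^t_v=\begin{cases}\min(1,\sqrt K\,x_v/t)&\text{if }x_v\ge t/K',\\0&\text{otherwise.}\end{cases}\tag{1}$$

All flows and cuts below are computed by Lemma 1.

**Algorithm 1: LayerSieve.** For every power $\rho_0$ of 2 in $[1/(2n),mW]$ and every power $\kappa_0$ of $1+1/\ell$ in $[1,4mW]$, do the following.

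1. Set $x_v=1/c_v$ for all $v$.
2. Repeat at most $\tau$ times:
   - Compute a flow $f$ and a cut for the capacities $w_{uv}\min(x_u,x_v)$.
   - If $\sum_vc_vx_v\le(1+\epsilon)^5|f|$, go to step 4.
   - Assign each cut edge to an endpoint with the smaller $x$, breaking ties arbitrarily. Let $g_v$ be the total $w$-weight assigned to $v$.
   - Multiply each $x_v$ by $1+\eta\min(g_v/c_v,B)$.
3. Abandon this pair of guesses.
4. For each $t\in\{2^{\lceil\log x_v\rceil}:v\in V\}$, compute a flow $h$ for the capacities $w_{uv}p^t_up^t_v$. If $|h|>0$, repeat $\Theta(\log(nW))$ times:
   - Draw $N\sim\mathrm{Poisson}(\|p^t\|_1)$ and then $N$ independent random paths of $h$. If $N>0$, record their vertex set as a candidate.

Finally, compute a flow in each candidate under the original weights. Return the candidate with the largest flow per account.

## Theoretical Analysis

We prove three lemmas and the sampling theorem, and then combine them. The first lemma is a standard property of blocking flows in shallow networks (Dinic 1970; Cohen 1995).

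**Lemma 1.** For any nonnegative capacities, $O(\ell^4m)$ operations suffice to find a feasible flow $f$ and a set $A$, with $V_0\subseteq A\subseteq V\setminus V_{\ell+1}$, whose outgoing edges have total capacity at most $(1+\epsilon)|f|$.

*Proof.* Put $H=(\ell+1)/\epsilon$. An augmenting path with $j$ backward edges has length $\ell+1+2j$. Run Dinic's algorithm until every augmenting path has at least $H$ backward edges. This takes at most $H$ phases, each costing $O(mH)$.

For $0\le j<H$, let $A_j$ be the set reachable from $V_0$ in the residual graph using at most $j$ backward edges. Edges leaving $A_j$ are saturated, so their capacity is $|f|$ plus the flow entering $A_j$. An edge with positive flow enters at most one $A_j$. The flow summed over all edges is $(\ell+1)|f|$. Hence at most $\epsilon|f|$ enters some $A_j$. ∎

Call a pair of guesses *valid* if some set $S$ has $\rho(S)\ge\rho_0$ and $\kappa(S)\le\kappa_0$.

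**Lemma 2.** For valid guesses, the algorithm reaches step 4. At that point

$$\sum_vq_vx_v\le e^{1/\ell}\kappa_0\ell\,|f|,\qquad \sum_vx_v\le\frac{14\ell\,|f|}{\rho_0}.\tag{2}$$

*Proof.* The stopping test implies (2), since $(1+\epsilon)^5\le e^{1/\ell}$. Suppose that the test fails $\tau$ times. Put $\sigma=(1+\epsilon)^{-4}\ge1/3$, and in each round write $z_v=\min(g_v/c_v,B)$.

The capacity of the cut is
$$\sum_vg_vx_v\le(1+\epsilon)|f|\le\sigma\sum_vc_vx_v.$$
So $\sum_v c_vx_v$, initially $n$, grows by a factor at most $1+\eta\sigma$ per round. For each $v$, the product of $1+\eta z_v$ over all rounds is therefore at most $ne^{\eta\sigma\tau}$. Since $\eta z_v\le\epsilon$, we have $\ln(1+\eta z_v)\ge\eta z_v/(1+\epsilon)$. The average of $z_v$ over the rounds thus satisfies

$$\bar z_v\le(1+\epsilon)\Big(\sigma+\frac{\ln n}{\eta\tau}\Big)\le(1+\epsilon)^2\sigma=(1+\epsilon)^{-2}.$$

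Let $S$ witness validity, and let $f^*$ be a maximum flow in $S$. The cut edges at a vertex $v$ are all incoming or all outgoing. Hence $f^*$ sends at most $\min(g_v,f^*(v))$ over those assigned to $v$. In every round, therefore,

$$F(S)\le\sum_{v\in S}\min(g_v,f^*(v))\le\sum_{v\in S}z_v\Big(c_v+\frac{f^*(v)}B\Big).$$

Validity gives $\sum_{v\in S}c_v\le(1+\epsilon)F(S)$. Also $\sum_vf^*(v)/B=\epsilon F(S)$. Averaging over the rounds yields $F(S)\le(1+2\epsilon)(1+\epsilon)^{-2}F(S)$, a contradiction. ∎

The next lemma is the source of the exponent. Along a substantial share of the paths, $x$ varies by a factor of only about $\kappa_0^{\ell-1}$ over the middle accounts.

**Lemma 3.** Under (2), some $t$ tried in step 4 satisfies $\|p^t\|_1\ge1$ and

$$\frac{F_{p^t}}{\|p^t\|_1}=\Omega\!\left(\frac{\rho_0}{\ell^{7/2}\log(2\kappa_0)\,\kappa_0^{(\ell-1)/2}}\right).$$

*Proof.* Every $t$ tried has a vertex with $x_v>t/2$. That vertex has $p_v^t=1$, so $\|p^t\|_1\ge1$.

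*Variation along a path.* Put $\kappa_1=e^{1/\ell}\kappa_0$, and take a random path $(v_0,\dots,v_{\ell+1})$ of $f$. For $1\le i\le\ell$ define

$$\gamma_i=\frac{q_{v_i}x_{v_i}}{f(v_i)},\qquad D_i^{\pm}=\frac{x_{v_i}}{\min(x_{v_i},x_{v_{i\pm1}})}\ge1.$$

By (2), $\mathbb E\sum_i\gamma_i\le\kappa_1\ell$. The capacity constraints give

$$\mathbb E[D_i^+\mid v_0,\dots,v_i]\le\sum_u\frac{w_{v_iu}\,x_{v_i}}{f(v_i)}\le\gamma_i.$$

Consequently $\prod_{i=1}^{\ell-1}(D_i^+/\gamma_i)$ has expectation at most 1, and $\mathbb ED_\ell^+\le\kappa_1\ell$. Reversing the chain gives the same bounds for $\prod_{i=2}^{\ell}(D_i^-/\gamma_i)$ and $D_1^-$.

Call the path *good* if $\sum_i\gamma_i\le\kappa_1(\ell+1)$ and each of these four variables is at most $8(\ell+1)$ times the stated bound on its expectation. By Markov's inequality, the path is good with probability at least

$$\frac1{\ell+1}-\frac4{8(\ell+1)}=\frac1{2(\ell+1)}.$$

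On a good path, the AM–GM inequality bounds the product of any $\ell-1$ of the $\gamma_i$ by $e^2\kappa_1^{\ell-1}\le e^3\kappa_0^{\ell-1}$. For $\ell=1$ the product is empty. The ratio of any two middle values of $x$ on the path is thus at most

$$\max\Big(\prod_{i=1}^{\ell-1}D_i^+,\ \prod_{i=2}^{\ell}D_i^-\Big)\le8e^3(\ell+1)\kappa_0^{\ell-1}\le K/2.$$

Assign the path to the least power $t$ of 2 that is at least all its middle values. These values lie in $[t/K,t]$. The bounds on $D_1^-$ and $D_\ell^+$ show that its two end values are at least $t/K'$.

*The square root.* Consider an edge of this path, and name its endpoints so that $x_u\le x_v$. At least one endpoint is a middle account, so $x_u\le t$ and $x_v\ge t/K$. If $p_v^t=1$, then $p_u^tp_v^t=p_u^t\ge x_u/t$. Otherwise $p_u^tp_v^t=Kx_ux_v/t^2\ge x_u/t$. In both cases

$$\min(x_u,x_v)/t\le p_u^tp_v^t.\tag{3}$$

So the part of $f$ carried by good paths assigned to $t$, divided by $t$, is feasible for $F_{p^t}$. It follows that

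$$\sum_ttF_{p^t}\ge\frac{|f|}{2(\ell+1)}.$$

*Choosing the scale.* By (1), $tp_v^t\le\sqrt K\min(t,x_v)$, and $p_v^t=0$ for $t>K'x_v$. Summing over powers of 2 gives

$$\sum_tt\|p^t\|_1\le\sqrt K\,(3+\log K')\sum_vx_v.$$

Divide the last two inequalities and use (2). Since $K=O(\ell\kappa_0^{\ell-1})$ and $\log K'=O(\ell\log2\kappa_0)$, some $t$ has the stated ratio. ∎

It remains to turn $p$ into a set of accounts. A sampled path may contain an edge too narrow to carry that path's share of the flow. In that case we spread the share over the next vertices of the other sampled paths.

**Theorem 1 (Path sampling).** Let $p\in[0,1]^V$ have $\Lambda=\|p\|_1\ge1$. Let $h$ be a nonzero flow with $h_{uv}\le w_{uv}p_up_v$. Draw $N\sim\mathrm{Poisson}(\Lambda)$ independent random paths of $h$, and let $S$ be their vertex set. With probability at least $1/32$, $S$ is nonempty and

$$\rho(S)\ge\frac{1}{2^{16}(\ell+2)^3}\cdot\frac{|h|}{\Lambda}.$$

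*Proof.* Rescale $w$ and $h$ together so that $|h|=\Lambda$, and ignore edges with $h_e=0$. Let $N_e$ and $N_v$ count the sampled paths through $e$ and $v$. Within one $E_i$, the $N_e$ are independent Poisson variables with means $h_e$. Put

$$L=2^{14}(\ell+1)^2,\qquad\delta=\frac{64}L,\qquad\text{so that }\sqrt\delta=\frac1{16(\ell+1)}.$$

For each $i$ we construct a nonnegative function $y^i\le Lw$ on $E_i$ whose sum at each vertex $v$ is at most $N_v$. In particular, it uses only vertices of $S$. Write $|y^i|$ for its total, and let $\Delta_i=N-|y^i|\ge0$. We will show that $\mathbb E\sum_i\Delta_i\le\Lambda/2$. Fix $i$ in Steps 1–3.

*Step 1: wide edges.* Call $e\in E_i$ wide if $Lw_e\ge1$, and narrow otherwise. On a wide edge put $y^i_e=\min(N_e,Lw_e)$. For integers $j\ge0$ and reals $a\ge1$ we have $(j-a)_+\le j(j-1)/a$. Therefore

$$\mathbb E[N_e-y^i_e]\le\frac{h_e^2}{Lw_e}\le\frac{h_e}L.$$

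*Step 2: pruning narrow edges.* While some vertex $v$ has remaining narrow edges of total $h$-mass in $(0,p_v/8)$, discard those edges. Each vertex triggers this at most once. The discarded mass is thus at most $\frac18\sum_{v\in V_i\cup V_{i+1}}p_v$.

Let $E'$ be the set of surviving narrow edges, and let $a_v$ be their $h$-mass at $v$. Every endpoint of $E'$ has $a_v\ge p_v/8$. Define $s_{uv}=h_{uv}/(a_ua_v)$ on $E'$, and $s_{uv}=0$ elsewhere. On $E'$,

$$s_{uv}a_ua_v\le w_{uv},\qquad s_{uv}\max(a_u,a_v)\le8w_{uv},\qquad s_{uv}\le64w_{uv}\le\delta.\tag{4}$$

*Step 3: rerouting.* Each sampled path that uses $E'$ gives a *point*, located at the edge it uses. The points form a Poisson process $\Pi$ on $E'$ with intensity $h$. Let $X_v$ count the points incident to $v$. We use the Mecke formula

$$\mathbb E\sum_{\omega\in\Pi}\Psi(\omega,\Pi-\omega)=\sum_{e\in E'}h_e\,\mathbb E\Psi(e,\Pi)$$

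and its version for ordered pairs of distinct points (Last and Penrose 2017, Chapter 4).

For every ordered pair of distinct points, the first with tail $u$ and the second with head $v$, send $s_{uv}$ from the first to the second along the edge $uv$. The expected total is $\sum_{uv}a_ua_vs_{uv}=h(E')$. We now trim these amounts so that every point sends at most 1, every point receives at most 1, and every edge $e$ carries at most $Lw_e$. The amount removed is at most the sum of the three kinds of excess.

By the Mecke formula, the expected sending excess is

$$\sum_{u\in V_i}a_u\,\mathbb E\Big(\sum_vs_{uv}X_v-1\Big)_+.$$

The $X_v$ for $v\in V_{i+1}$ are independent Poisson variables with means $a_v$. When $a_u>0$, the inner sum has mean $\sum_vs_{uv}a_v=1$ and variance $\sum_vs_{uv}^2a_v\le\delta$. So the expected sending excess is at most $\sqrt\delta\,h(E')$. The receiving excess has the same bound.

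Let $Z_{uv}\le s_{uv}X_uX_v$ be the load on $uv\in E'$ before trimming. Write $Z_{uv}^2$ as the sum of $s_{uv}Z_{uv}$ over the pairs that use this edge. The formula for pairs gives

$$\begin{aligned}\mathbb EZ_{uv}^2&\le a_ua_vs_{uv}^2\,\mathbb E[(X_u+2)(X_v+2)]\\&=h_{uv}s_{uv}\,(a_ua_v+h_{uv}+2a_u+2a_v+4)\\&\le297\,h_{uv}w_{uv}.\end{aligned}$$

Here we used $\mathrm{Cov}(X_u,X_v)=h_{uv}\le a_u$ and (4). Since $(z-a)_+\le z^2/(4a)$, the expected excess on $uv$ is at most $75h_{uv}/L$.

Let $y^i$ be the trimmed load on $E'$, and zero on discarded edges. It has the required properties, and

$$\mathbb E\Delta_i\le\frac18\sum_{v\in V_i\cup V_{i+1}}p_v+\Big(2\sqrt\delta+\frac{75}L\Big)\Lambda.$$

Summing over $0\le i\le\ell$ gives $\mathbb E\sum_i\Delta_i\le\Lambda/4+\Lambda/8+\Lambda/8=\Lambda/2$.

*Step 4: joining the layers.* Let $V_0\subseteq A\subseteq V\setminus V_{\ell+1}$, and put $\nu_i=\sum_{v\in A\cap V_i}N_v$. The $y^i$-mass on edges leaving $A$ is at least

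$$|y^i|-(N-\nu_i)-\nu_{i+1}=\nu_i-\nu_{i+1}-\Delta_i.$$

These bounds sum to $Y:=N-\sum_i\Delta_i$. By the max-flow min-cut theorem, $F(S)\ge Y/L$.

Let $\mathcal G$ be the event that $N\ge1$ and $Y\ge N/4$. From $Y\le N$ and $\mathbb EY\ge\Lambda/2$ we obtain $\mathbb E[N\mathbf 1_{\mathcal G}]\ge\Lambda/4$. Cauchy–Schwarz gives

$$\Pr[\mathcal G]\ge\frac{\Lambda^2}{16(\Lambda^2+\Lambda)}\ge\frac1{32}.$$

Since $|S|\le(\ell+2)N$, on $\mathcal G$ we have $\rho(S)\ge1/(4L(\ell+2))$. ∎

**Theorem 2 (Approximation guarantee).** LayerSieve uses $m\cdot\mathrm{poly}(\ell,\log(nW))$ operations. There is an absolute constant $C_0$ such that, with probability at least $1-1/n$, its output satisfies

$$\rho(\hat S)\ge\frac{\rho(S)}{C_0\,\ell^7\log(2\kappa(S))\,\kappa(S)^{(\ell-1)/2}}$$

simultaneously for all $S$ with $F(S)>0$.

*Proof.* For such $S$, integrality gives $F(S)\ge1$. Hence $1/n\le\rho(S)\le mW$ and $1\le\kappa(S)\le2mW$. Some pair of guesses satisfies

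$$\rho(S)/2\le\rho_0\le\rho(S),\qquad\kappa(S)\le\kappa_0\le(1+1/\ell)\kappa(S).$$

This pair is valid, and $\kappa_0^{\ell-1}\le e\,\kappa(S)^{\ell-1}$. Lemmas 2 and 3 supply a scale $t$. At that scale, a trial that succeeds in the sense of Theorem 1 produces a candidate of the required density. The approximate flow computations lose only a constant factor.

There are $O(\ell\log^2(nW))$ pairs of guesses. Each uses $\tau=O(\ell^4\log n)$ rounds. Each gives $O(\tau+\log(nW))$ scales, because $1\le c_vx_v\le2^\tau$. A trial draws a Poisson number of paths with mean at most $n$, and each path costs $O(\ell\log n)$ using prefix sums. Skipping trials with $N>100n$ makes the running time a worst-case bound, and leaves success probability at least $1/32-1/100$.

With $\Theta(\log(nW))$ trials, a union bound shows that every pair and scale with $|h|>0$ has a successful trial, with probability at least $1-1/n$. This event does not depend on $S$. ∎

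Rearranging Theorem 2 gives a bound of the kind Li et al. sought, now for every depth.

**Corollary 1 (Limit on laundering).** With probability at least $1-1/n$, every group of $n_0$ accounts with camouflage ratio at most $\kappa$ can carry at most

$$C_0\,\ell^7\log(2\kappa)\,\kappa^{(\ell-1)/2}\,n_0\,\rho(\hat S)$$

from sources to destinations.

**Corollary 2 (Unlimited camouflage).** For $\ell=1$, the maximum density has a randomized near-linear-time $O(\log n)$-approximation. For every $\ell$, it has a randomized polynomial-time $O(\ell^{7/3}n^{1/3})$-approximation.

*Proof.* Let $S$ be optimal, with $F(S)>0$.

For $\ell=1$, run LayerSieve with the weights truncated at $W'$, for every power of two $1\le W'\le2mW$. When $F(S)\le W'<2F(S)$, truncation preserves $F(S)$ and makes $\kappa(S)\le2n^2$. Truncation never increases a density, so Theorem 2 gives the claim.

For general $\ell$, guess $s=|S|$. Maximize $|f|$ over flows subject to

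$$f_{uv}\le w_{uv}\min(x_u,x_v),\qquad s/n\le x_v\le1,\qquad\sum_vx_v\le2s.$$

This linear program has value at least $F(S)$. Put $p_v=\min(1,\lceil\sqrt{n/s}\,\rceil x_v)$. The argument for (3), with $t=1$, gives $F_p\ge F(S)$. Also $1\le\|p\|_1\le4\sqrt{ns}$. Theorem 1 therefore loses a factor $O(\ell^3\sqrt{n/s})$.

A maximum flow in $S$ decomposes into at most $s^2$ paths, so the single widest path loses at most $(\ell+2)s$. The smaller of the two losses is $O(\ell^{7/3}n^{1/3})$. ∎

## Optimality of the Exponent

**Theorem 3 (Hardness).** There is an absolute constant $C$ with the following property. Fix $\ell\ge2$ and $\kappa\ge1$ such that

$$\alpha:=\frac{\kappa^{(\ell-1)/2}}{e^{C\sqrt\ell}\log2\kappa}>1.$$

Given a graph with $\ell$ middle layers and a number $\rho_*>0$, it is NP-hard to distinguish these cases:

- Some set $S$ has $\kappa(S)\le\kappa$ and $\rho(S)\ge\rho_*$.
- Every nonempty set $S$, whatever its camouflage, has $\rho(S)<\rho_*/\alpha$.

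This holds even when every middle account has equal in-weight and out-weight.

We use two published results. A *unique game* is a bipartite multigraph $(U,Z,\mathcal C)$ with a permutation $\pi_e$ of $[R]$ on each edge $e=uz$. A labeling $a$ satisfies $e$ if $\pi_e(a_u)=a_z$. The value of the game is the largest fraction of edges satisfied by a labeling.

**Fact 1** (the 2-to-2 Games Theorem, completed by Khot, Minzer, and Safra 2023; see Bhangale and Khot 2022)**.** For every sufficiently small $\delta_0>0$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $2/5$ from those of value at most $\delta_0$.

For the second fact, let $T\subseteq[R]$ contain each element independently with probability $\mu$. Form $T'$ by retaining each element's membership status independently with probability $1/r$, and otherwise resampling it with bias $\mu$.

**Fact 2** (Dinur, Mossel, and Regev 2009, Theorem 3.1)**.** Fix a rational $\mu\in(0,1)$, an integer $r\ge2$, and $\epsilon_0>0$. There is a constant $D$, independent of $R$, such that each function $\phi:2^{[R]}\to[0,1]$ has a list $I(\phi)\subseteq[R]$ of size at most $D$ with the following properties. The lists commute with permutations of $[R]$. If $I(\phi)\cap I(\psi)=\emptyset$, then

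$$\mathbb E[\phi(T)\psi(T')]\le\big(\mathbb E\phi(T)\cdot\mathbb E\psi(T')\big)^{r/(r+1)}+\epsilon_0.$$

To obtain this form, represent each biased bit by a uniform symbol from a finite alphabet. The lists consist of the coordinates with large low-degree influence. The cited theorem bounds the left side by $\epsilon_0$ plus the probability that two $1/r$-correlated Gaussians lie in half-lines of measures $\mathbb E\phi$ and $\mathbb E\psi$. Gaussian hypercontractivity bounds that probability as displayed (O'Donnell 2014, Chapter 11).

*Proof of Theorem 3.* We will choose a rational $b>1$ and an integer $r\ge2$ at the end. Put

$$\mu_i=b^{-(i-1)}\ \ (1\le i\le\ell),\qquad\mu=\mu_{\ell+1}=\mu_\ell,\qquad\Theta=\mu^{-(r-1)/(2r)}.$$

Apply Fact 2 with $\epsilon_0=\mu^2/(8r)$, and then Fact 1 with $\delta_0\le\epsilon_0/D^2$. Let $d_u$ and $d_z$ denote degrees in the game.

*Construction.* Define random sets $T_1,\dots,T_{\ell+1}$ as follows. Start with $T_1=[R]$. For $i<\ell$, obtain $T_{i+1}$ by keeping each element of $T_i$ independently with probability $1/b$. Obtain $T_{\ell+1}$ from $T_\ell$ by the noise of Fact 2. Then $T_i$ has bias $\mu_i$.

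The accounts are arranged in blocks. Let $J$ be a positive integer constant that makes all the following sizes integers, and put $Q=J|\mathcal C|$.

- Layer 0 is one block of size $Q$.
- For $1\le i\le\ell$, layer $i$ has a block $(u,T)$ of size $Jd_u\Pr[T_i=T]/\mu_i$ for each $u\in U$ and $T\subseteq[R]$.
- Layer $\ell+1$ has a block $(z,T)$ of size $Jd_z\Pr[T_{\ell+1}=T]/\mu$ for each $z\in Z$ and $T\subseteq[R]$.

Empty blocks are omitted. Each payment between two blocks is spread equally over all pairs of their accounts.

- Layer 0 pays $Jd_u$ to $(u,[R])$.
- For $1\le i<\ell$, block $(u,T)$ in layer $i$ pays $Jd_u\Pr[T_i=T,T_{i+1}=T']/\mu_{i+1}$ to $(u,T')$ in layer $i+1$.
- For each game edge $e=uz$, block $(u,T)$ in layer $\ell$ pays $4rJ\Pr[T_\ell=T,T_{\ell+1}=T']/\mu$ to $(z,\pi_e(T'))$.

Every middle account has in-weight 1. Its out-weight is $b$ in layers $1,\dots,\ell-1$, and $4r$ in layer $\ell$. The construction takes polynomial time.

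*Completeness.* Suppose a labeling $a$ satisfies at least $2/5$ of the edges. Call $u$ good if at least $d_u/4$ of its edges are satisfied. Counting satisfied edges shows that

$$\Phi:=J\sum_{u\text{ good}}d_u\ge Q/5.$$

Let $S$ consist of layer 0, the blocks $(u,T)$ with $u$ good and $a_u\in T$, and the blocks $(z,T)$ with $a_z\in T$. It has $\Phi$ accounts in each middle layer and $Q$ in each end layer.

Every middle account of $S$ receives its entire in-weight from $S$. In a layer $i<\ell$, it pays exactly $b\cdot(1/b)=1$ into $S$. In layer $\ell$, it pays at least $4r\cdot\frac14\cdot\frac1r=1$ into $S$. So there is a flow in $S$ that passes one unit through each of its middle accounts, and $F(S)\ge\Phi$. Hence

$$\rho(S)\ge\frac1{5(\ell+2)},\qquad\kappa(S)\le\frac{(\ell-1)b+4r}{\ell}.\tag{5}$$

*Soundness.* Suppose the game has value at most $\delta_0$, and let $S$ be any nonempty set of accounts. Each edge in $E_0$ has weight $1/Q$, so

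$$F(S)\le|S|^2/Q.\tag{6}$$

Let $\phi_u(T)$ be the fraction of block $(u,T)$ in layer $\ell$ that belongs to $S$. Define $\psi_z(T)$ in the same way for layer $\ell+1$. Put $X_u=\mathbb E\phi_u(T_\ell)/\mu$ and $Y_z=\mathbb E\psi_z(T_{\ell+1})/\mu$. Counting accounts gives

$$J\sum_{uz\in\mathcal C}(X_u+Y_z)\le|S|.\tag{7}$$

All middle accounts of a path belong to the blocks of a single $u$. The flow through these blocks is at most

$$J\min\Big(d_u,\ \frac{4r}\mu\sum_{e=uz}\mathbb E\big[\phi_u(T_\ell)\,\psi_z(\pi_e(T_{\ell+1}))\big]\Big).\tag{8}$$

By (7) and the first term in (8), the vertices $u$ with $X_u>\Theta$ carry at most $|S|/\Theta$ in total.

Call $e=uz$ exceptional if $\pi_e(I(\phi_u))$ meets $I(\psi_z)$. Choosing labels uniformly from the nonempty lists satisfies each exceptional edge with probability at least $D^{-2}$. So there are at most $\epsilon_0|\mathcal C|$ exceptional edges. On these we bound the expectation in (8) by 1.

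On the other edges we apply Fact 2. Put $\theta=r/(r+1)$, so that $(\mu\Theta)^{2\theta-1}=1/\Theta$. When $X_u\le\Theta$,

$$\frac{(\mu^2X_uY_z)^\theta}{\mu}=(\mu X_u)^{2\theta-1}X_u^{1-\theta}Y_z^\theta\le\frac{X_u+Y_z}\Theta.$$

Summing (8) and using (7) gives

$$F(S)\le\frac{(4r+1)|S|}\Theta+\frac{8r\epsilon_0}{\mu}Q=\frac{(4r+1)|S|}\Theta+\mu Q.$$

Use this bound when $|S|\ge\sqrt\mu\,Q$, and use (6) otherwise. Since $\sqrt\mu\le1/\Theta$, in both cases

$$\rho(S)\le5r/\Theta.\tag{9}$$

*Balancing the accounts.* Raise each middle account's in-weight to its out-weight by attaching a constant number of private paths that end at it. Each path starts at a new source and has the same weight, at most $1/\Theta$, on all its edges. The turnover of every old account is unchanged, so (5) still holds. Each new source adds at most $1/\Theta$ to the flow of any set containing it, so (9) also still holds. Now clear denominators to make the weights integers of polynomial length. This preserves camouflage ratios and ratios of densities.

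*Parameters.* Take

$$r=\lceil\sqrt\ell\ln2\kappa\rceil+1\le3\kappa\sqrt\ell,\qquad\xi=\frac{4r}{\kappa(\ell-1)}.$$

If $\xi>1/4$, then $\kappa\sqrt\ell<32(\ln2\kappa+2)$. This bounds both $\kappa$ and $\ell$ by absolute constants, which contradicts $\alpha>1$ for large $C$. So $\xi\le1/4$.

Choose a rational $b\in[\kappa(1-2\xi),\kappa(1-\xi)]$. The camouflage ratio in (5) is then at most $\kappa$. Moreover,

$$b^{\ell-1}\ge\kappa^{\ell-1}e^{-4\xi(\ell-1)}\ge\kappa^{\ell-1}e^{-48\sqrt\ell}.$$

For $C\ge24$, the assumption $\alpha>1$ therefore gives $b>1$. Also $b^{(\ell-1)/(2r)}\le e^{\sqrt\ell/2}$, so $\Theta\ge\kappa^{(\ell-1)/2}e^{-25\sqrt\ell}$. The ratio between the density bounds in (5) and (9) is $\Theta/(25r(\ell+2))$. This exceeds $\alpha$ for a sufficiently large absolute constant $C$. ∎

The density of a given set is computable in polynomial time, so a solution to Problem 1 with factor $\alpha$ would distinguish the two cases. Theorems 2 and 3 together give the threshold stated in the Introduction.

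## Conclusion

We determined the worst-case exponent for finding dense source-to-destination flows under camouflage, and attained it in near-linear time. For fixed $\ell\ge2$, the upper and lower bounds differ by a factor $O(\log^2 2\kappa)$. For fixed $\kappa>1$, both have the form $\kappa^{\ell/2}e^{\pm O(\sqrt\ell)}$. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, any fixed proportion of cover traffic costs an efficient detector a factor exponential in the length of the chain. We have not determined the lower-order factors, including whether the logarithm is needed for one middle layer, and we have not evaluated the algorithm experimentally.

## References

Andoni, A.; Gupta, A.; and Krauthgamer, R. 2014. Towards (1+ε)-approximate flow sparsifiers. In *SODA*.

Bahmani, B.; Goel, A.; and Munagala, K. 2014. Efficient primal-dual graph algorithms for MapReduce. In *WAW*.

Bhangale, A., and Khot, S. 2022. UG-hardness to NP-hardness by losing half. *Theory of Computing* 18(5).

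Chakrabarty, D.; Chekuri, C.; Khanna, S.; and Korula, N. 2011. Approximability of capacitated network design. In *IPCO*.

Charikar, M. 2000. Greedy approximation algorithms for finding dense components in a graph. In *APPROX*.

Chlamtáč, E.; Dinitz, M.; and Krauthgamer, R. 2012. Everywhere-sparse spanners via dense subgraphs. In *FOCS*.

Cohen, E. 1995. Approximate max-flow on small depth networks. *SIAM Journal on Computing* 24(3).

Dinic, E. A. 1970. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Soviet Mathematics Doklady* 11.

Dinur, I.; Mossel, E.; and Regev, O. 2009. Conditional hardness for approximate coloring. *SIAM Journal on Computing* 39(3). Theorem numbering follows arXiv:cs/0504062.

Even, G.; Kortsarz, G.; and Slany, W. 2005. On network design problems: Fixed cost flows and the covering Steiner problem. *ACM Transactions on Algorithms* 1(1).

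Hooi, B.; Song, H. A.; Beutel, A.; Shah, N.; Shin, K.; and Faloutsos, C. 2016. Fraudar: Bounding graph fraud in the face of camouflage. In *KDD*.

Jiang, J.; Zhao, Y.; Xu, L.; Choi, B.; He, B.; Sun, S.; and Chen, J. 2026. Efficient densest flow queries in transaction flow networks. arXiv:2602.15773.

Khot, S.; Kindler, G.; Mossel, E.; and O'Donnell, R. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing* 37(1).

Khot, S.; Minzer, D.; and Safra, M. 2023. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics* 198(1).

Last, G., and Penrose, M. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

Li, X.; Liu, S.; Li, Z.; Han, X.; Shi, C.; Hooi, B.; Huang, H.; and Cheng, X. 2020. FlowScope: Spotting money laundering based on graphs. In *AAAI*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

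Raghavan, P., and Thompson, C. D. 1987. Randomized rounding: A technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7(4).

Sun, X., et al. 2021. CubeFlow: Money laundering detection with coupled tensors. In *PAKDD*.
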